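# A multiscale projection algorithm for multivalued variational inequalities that are pseudomonotone up to an angle

Claude

*Autonomous unpublished manuscript*

**Abstract** A Lipschitz pseudomonotone multivalued operator is multivalued only in length: each of its values lies on a ray. We ask what happens when the direction is uncertain too. Let $A$ be an $L$-Lipschitz multivalued operator on a real Hilbert space. Suppose that $A+N_C$ has the same zeros as $B+N_C$, with $B$ pseudomonotone, and points within an angle $\theta$ of it. Put $\kappa=LR/\varepsilon$, where $L$ and a bound $R$ on the initial distance to the solution set are known. For every $a>0$ we find a point of residual at most $\varepsilon$ with $O(\kappa^{2+a})$ evaluations of $A$, provided that $\theta\le c_a/\sqrt{\log\kappa}$. For every fixed $\theta<\pi/2$, a doubly exponential but dimension-free number of evaluations suffices. If $B$ merely has a Minty solution, no deterministic method has a dimension-free bound once $\theta\ge c_0/\kappa$. For bilevel problems we obtain a sharp bound on the bias caused by staying in a subspace invariant under the data.

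**Keywords** Multivalued variational inequality · Pseudomonotone operator · Relative error · Oracle complexity · Bilevel variational inequality

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 47J25 · 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$, and let $A:H\to2^H$. The multivalued variational inequality asks for a point of

$$VI(C,A)=\{y\in C:\ 0\in A(y)+N_C(y)\}.\tag{1.1}$$

Given a strongly monotone $F:H\to H$, the bilevel problem asks for $p^*\in VI(C,A)$ with

$$\langle F(p^*),y-p^*\rangle\ge0\quad\forall\,y\in VI(C,A).\tag{1.2}$$

Anh, Thang and Thach [2] solved (1.1) without a linesearch when $A$ is pseudomonotone and Lipschitz in the Hausdorff distance. Wang, Lei, Long and Jiang [1] gave an adaptive inertial method for (1.1)–(1.2) in this class. The multivalued example in [1] is $A(x)=\{tMx:2/3\le t\le2\}$, a linear map with an uncertain gain. This form is no accident. Lipschitz continuity and generalized monotonicity force each value onto a ray, as Aussel, García and Hadjisavvas [3] showed.

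Suppose that each coordinate is given its own gain. On a box, the solution set and the Lipschitz continuity are unaffected. However, pseudomonotonicity can fail, and so can the Minty inequality $\langle v,y-p\rangle\ge0$ for $v\in A(y)$ and a solution $p$ (Example 4.1). That inequality is the basis of the descent estimate in [1, Lemma 3.3], and of the usual $O(\varepsilon^{-2})$ residual bound for extragradient methods [4].

Inexact operators have mostly been studied under other hypotheses. Stonyakin et al. [5] treat inexact oracles for monotone problems. Vasin et al. [6] treat $L$-Lipschitz, $\nu$-quasi-strongly monotone equations. They show that the extragradient method keeps a linear rate under relative errors of order $\sqrt{\nu/L}$. For pseudomonotone operators we know of no dimension-free result that tolerates more than a negative power of the condition number.

This leads to the following question. *By what angle may the values of a Lipschitz multivalued operator deviate from a pseudomonotone one, if (1.1) and (1.2) are still to be solved from evaluations of $A$?*

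Under Assumption 3.1 below, and with $\kappa=LR/\varepsilon$, we prove four statements.

1. Angles up to $c_a/\sqrt{\log\kappa}$ allow residual $\varepsilon$ after $O(\kappa^{2+a})$ evaluations (Theorem 3.1).
2. Every angle below $\pi/2$ allows a dimension-free, doubly exponential bound (Theorem 3.2).
3. If pseudomonotonicity is weakened to the Minty inequality, an angle $c_0/\kappa$ already excludes any dimension-free bound for deterministic methods (Proposition 4.1).
4. In a subspace invariant under the data, the bilevel problem has a solution $\bar p$ with $\beta\|\bar p-p^*\|\le\sin\theta\,\|F(\bar p)\|$, where $\beta$ is the strong monotonicity modulus of $F$. Equality can occur (Theorem 3.3 and Example 4.2).

Statements 1 and 2 use the fact that a pseudomonotone operator has a Minty point in every bounded closed convex set, even one far from the solutions.

Section 2 lists the tools we need. Section 3 contains the algorithm and the theorems. Section 4 gives the examples and the lower bound, and Section 5 concludes.

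## 2 Preliminaries

We write $\mathbb B(z,r)$ for a closed ball, $\mathbb B=\mathbb B(0,1)$, $P_Q$ for the metric projection onto $Q$, and $d_C$ for the distance to $C$. Angles between nonzero vectors satisfy the triangle inequality. Moreover, for $u\neq0$ and $0\le t<1$,

$$\|u-v\|\le t\|u\|\ \Longrightarrow\ v\ne0\ \text{ and }\ \angle(u,v)\le\arcsin t.\tag{2.1}$$

**Definition 2.1**

(a) $B:C\to2^H$ is *pseudomonotone* if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$, for all $x,y\in C$, $u\in B(x)$ and $v\in B(y)$.

(b) $A$ is *$L$-Lipschitz* if $\operatorname{dist}(u,A(y))\le L\|x-y\|$ for all $x,y\in H$ and $u\in A(x)$.

(c) A point $y\in C$ is an *$\varepsilon$-solution* if $\operatorname{res}(y):=\operatorname{dist}(0,A(y)+N_C(y))\le\varepsilon$.

**Lemma 2.1** (Ky Fan [7], in the weak topology) *Let $Q\subset H$ be nonempty, bounded, closed and convex, and let $G(y)\subset Q$ be closed and convex for each $y\in Q$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iG(y_i)$ for every finite family in $Q$, then $\bigcap_{y\in Q}G(y)\neq\emptyset$.*

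**Lemma 2.2** (Maurey, see [8]) *If $Y\subset\mathbb B(x_0,\rho)$, then every point of $\operatorname{conv}Y$ lies within $\rho/\sqrt M$ of an average of $M$ points of $Y$, repetitions allowed.*

**Lemma 2.3** [9] *There is a constant $k_0\ge1$ such that, in every infinite-dimensional Hilbert space, the closed unit ball has a $k_0$-Lipschitz retraction onto the unit sphere.*

## 3 Main results

Fix $\theta\in[0,\pi/2)$. Unless stated otherwise, the following holds throughout this section.

**Assumption 3.1**

(i) $A$ is $L$-Lipschitz, with nonempty bounded closed convex values.

(ii) There is a pseudomonotone $B:C\to2^H$ with nonempty values such that $S:=VI(C,A)=VI(C,B)\ne\emptyset$.

(iii) For $y\in C$, every nonzero $d\in A(y)+N_C(y)$ makes an angle at most $\theta$ with some nonzero element of $B(y)+N_C(y)$.

The operator $B$ is not available to the algorithms. As in [1], an *evaluation* of $A$ gives either an arbitrary element of $A(z)$ or a nearest point $P_{A(y)}(u)$. Only evaluations are counted. We are given $\varepsilon>0$, $x_0\in H$ and $R>0$ such that $S$ meets $\mathbb B(x_0,R)$, and we assume that $\kappa:=LR/\varepsilon\ge2$.

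The basic step is a projection and contraction step of prescribed length.

**Procedure 3.1 (probe at $z$)** Take $\mu\in(0,1)$ and $0<r\le\mu\varepsilon/(2L)$.

**Step 1.** If $d_C(z)\ge r$, return $n=(z-P_Cz)/d_C(z)$.

**Step 2.** Take any $u\in A(z)$ and write $y(\lambda)=P_C(z-\lambda u)$. If $\|z-y(\mu/L)\|\le r$, put $\lambda=\mu/L$. Otherwise choose $\lambda\in(0,\mu/L)$ with $\|z-y(\lambda)\|=r$, which is possible by continuity.

**Step 3.** Put $y=y(\lambda)$, $v=P_{A(y)}(u)$ and $d=(z-y)/\lambda-(u-v)$. If $\|d\|\le\varepsilon$, *stop* the whole computation and output $y$. Otherwise return $n=(z-y)/r$.

**Algorithm 3.1** Take integers $K\ge4$ and $J\ge1$ with

$$K^{J-1}\ge1280\sqrt J\,\kappa,\tag{3.1}$$

and put

$$\eta=\frac1{40K\sqrt J},\qquad N=2500K^2,\qquad r_j=2RK^{j-J}\quad(0\le j\le J).$$

For $z\in H$ and a unit vector $w$, define a unit vector $\mathcal D_j(z,w)$ recursively.

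**Step 1.** $\mathcal D_0(z,w)$ is the probe at $z$ with $\mu=\eta/8$ and $r=r_0$. By (3.1), $r_0\le\mu\varepsilon/(2L)$.

**Step 2.** For $j\ge1$, put $w_0=n_{-1}=w$. For $k=0,\dots,N-1$, compute

$$n_k=\mathcal D_{j-1}\big(z-(r_j-r_{j-1})w_k,\ n_{k-1}\big),\qquad w_{k+1}=P_{\mathbb B}\Big(w_k+\frac{n_k}{2K}\Big).$$

Let $m=\frac1N\sum_{k=0}^{N-1}n_k$ and return $\mathcal D_j(z,w)=m/\|m\|$, or any unit vector if $m=0$.

**Step 3.** Run $\mathcal D_J(x_0,w)$ with an arbitrary unit vector $w$.

**Remark 3.1**

- The lower-level operators of [1] satisfy Assumption 3.1 with $B=A$ and $\theta=0$.
- Their values lie on rays (cf. [3]). Otherwise there are $u,u'\in A(x)$ and $h$ with $\langle u,h\rangle>0>\langle u',h\rangle$. Then $\langle v,h\rangle\ge0$ for all $v\in A(x+th)$ and $t>0$. This contradicts $\operatorname{dist}(u',A(x+th))\to0$ as $t\downarrow0$.
- The update of $w_k$ is online gradient ascent [10]. Letting an online learner choose a displacement in a ball is an idea of Cutkosky, Mehta and Orabona [11]. The geometric family of scales resembles Allen-Zhu's recursive regularization [12].

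For $y\in C$, let $E(y)$ be the set of vectors $g/\|g\|$ with $0\neq g\in B(y)+N_C(y)$. For $y\notin C$, let $E(y)=\{(y-P_Cy)/d_C(y)\}$. The first lemma is the classical existence argument for Minty points, extended beyond $C$.

**Lemma 3.1** *(a) If $p\in VI(C,B)$, then $\langle e,y-p\rangle\ge0$ for all $y\in H$ and $e\in E(y)$.*

*(b) Every nonempty bounded closed convex set $Q$ contains a point $q$ with $\langle e,y-q\rangle\ge0$ for all $y\in Q$ and $e\in E(y)$.*

*Proof* For $y\notin C$, the vector $e$ is the gradient of the convex function $d_C$ at $y$. Hence $\langle e,y-q\rangle\ge d_C(y)-d_C(q)$ for every $q$. For $y,q\in C$ and $\zeta\in N_C(y)$ we have $\langle\zeta,y-q\rangle\ge0$. Together with pseudomonotonicity, these facts give (a).

For (b), if $Q\cap C=\emptyset$, let $q$ minimize $d_C$ on $Q$. Otherwise it is enough to find a common point of the sets

$$G(y)=\{q\in Q\cap C:\langle v,y-q\rangle\ge0\ \ \forall v\in B(y)\},\qquad y\in Q\cap C.$$

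Let $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ and $u\in B(x)$. Then $\langle u,y_i-x\rangle\ge0$ for some $i$, so $x\in G(y_i)$. Lemma 2.1 applies. □

**Lemma 3.2** *If the probe at $z$ stops, its output is an $\varepsilon$-solution in $\mathbb B(z,r)$. If it returns $n$, then $\|n\|=1$ and some $e\in E(z-rn)$ satisfies $\angle(n,e)\le\theta+\arcsin\mu$.*

*Proof* If $d_C(z)>r$, then $n\in E(z-rn)$. If $d_C(z)=r$, then $y=z-rn=P_Cz$ and $n\in N_C(y)$. We take for $e$ the direction of $b+tn$, with $b\in B(y)$ and $t$ large.

In Step 3 we have $(z-y)/\lambda-u\in N_C(y)$, so $d\in A(y)+N_C(y)$. Also

$$\|d-(z-y)/\lambda\|=\|u-v\|\le L\|z-y\|\le\mu\|z-y\|/\lambda.$$

If $\lambda=\mu/L$, then $\|d\|\le2rL/\mu\le\varepsilon$ and the probe stops. Thus, when it returns, $\|z-y\|=r$, and (2.1) gives $\angle(n,d)\le\arcsin\mu$. Now apply Assumption 3.1 (iii). □

**Lemma 3.3** *If $y_k\in C$, $y_k\to y$ and $\operatorname{res}(y_k)\to0$, then $y\in S$. The set $S$ is closed and convex.*

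*Proof* Take $v_k\in A(y_k)$ and $\zeta_k\in N_C(y_k)$ with $v_k+\zeta_k\to0$. Since $\operatorname{dist}(v_k,A(y))\to0$ and $A(y)$ is weakly compact, we may assume that $v_k\rightharpoonup v\in A(y)$. For $c\in C$,

$$\langle v_k,c-y_k\rangle\ge\langle v_k+\zeta_k,c-y_k\rangle\to0.$$

Hence $\langle v,c-y\rangle\ge0$, and $y\in S$.

Next let $p\in H$ satisfy all the inequalities of Lemma 3.1 (a), and choose $\mu$ with $\theta+\arcsin\mu<\pi/2$. A probe at $p$ cannot return, since that would give $0\le-r\langle e,n\rangle<0$. So it stops for every $\varepsilon>0$, and the first assertion gives $p\in S$. Thus $S$ is an intersection of closed half-spaces. □

Call $(g,D)\in H\times\mathbb R$ a *certificate at $(z,r)$* if

$$g=\sum_it_ie_i,\qquad D=\sum_it_i\langle e_i,z-y_i\rangle$$

for finitely many $t_i\ge0$, $y_i\in\mathbb B(z,r)$ and $e_i\in E(y_i)$. The two parts of Lemma 3.1 give, respectively,

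$$D\le\|g\|\,\|z-p\|\quad(p\in VI(C,B)),\qquad D\le r\|g\|.\tag{3.2}$$

The next lemma is the main estimate. It shows that, apart from a warm-start term, the error in the direction grows only by a factor $1+O(K^2\eta^2)$ from one scale to the next. Put

$$\delta=17K^2\eta^2,\qquad\eta_j=\frac\eta2\,(1+315K^2\eta^2)^j.$$

**Lemma 3.4** *Let $\theta\le\eta/4$ and $0\le j\le J$. Suppose that $\mathcal D_j(z,w)$ returns $n$, and put $\sigma=\|n-w\|^2$. Then there is a certificate $(g,D)$ at $(z,r_j)$ with*

$$\|g-n\|\le\eta_j\Big(1+\frac\sigma{64}\Big),\qquad\frac D{r_j}\ge\langle g,n\rangle-\delta-\frac\sigma{64}.\tag{3.3}$$

*In particular, $\|g-n\|\le\eta$.*

*Proof* The last claim follows from (3.3), because $\sigma\le4$ and $315K^2\eta^2J<1/5$.

For $j=0$, take $g=e$ from Lemma 3.2 and $D=r_0\langle e,n\rangle$. Then $\|e-n\|\le\theta+2\mu\le\eta_0$.

Let $j\ge1$, and write $\mathbb E$ for the average over $k=0,\dots,N-1$. Put

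$$W=\mathbb E\|n_k-n\|^2=2(1-\|m\|),\qquad\sigma_k=\|n_k-n_{k-1}\|^2.$$

Since $\sigma_k\le2\|n_k-n\|^2+2\|n_{k-1}-n\|^2$, we have

$$\mathbb E\sigma_k\le4W+2\sigma/N.\tag{3.4}$$

*Step 1: two estimates for the inner loop.* Let $\alpha=1/(2K)$. The projection satisfies

$$\langle w_k+\alpha n_k-w_{k+1},\ n-w_{k+1}\rangle\le0.\tag{3.5}$$

Therefore

$$2\alpha\langle n_k,n-w_{k+1}\rangle\le\|w_k-n\|^2-\|w_{k+1}-n\|^2-\|w_{k+1}-w_k\|^2.$$

By Young's inequality,

$$2\alpha\langle n_k,w_{k+1}-w_k\rangle\le\alpha^2\|n_k-n\|^2+\|w_{k+1}-w_k\|^2+2\alpha\langle n,w_{k+1}-w_k\rangle.$$

Add these inequalities and sum over $k$. Since $\langle n,w_N-w\rangle\le1-\langle n,w\rangle=\sigma/2$, we obtain

$$\mathbb E\langle n_k,n-w_k\rangle\le\frac W{4K}+\frac{2K\sigma}N.\tag{3.6}$$

Next, $\|w_{k+1}\|\le1=\|n\|$ implies $\langle n,w_{k+1}-n\rangle\le-\frac12\|w_{k+1}-n\|^2$. So (3.5) also gives

$$\Big(1+\frac\alpha2\Big)\|w_{k+1}-n\|^2\le\langle w_k-n+\alpha(n_k-n),\ w_{k+1}-n\rangle.$$

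Hence $(1+\alpha/2)\|w_{k+1}-n\|\le\|w_k-n\|+\alpha\|n_k-n\|$. Summing and using $1+2/\alpha\le5K$, we get

$$\mathbb E\|w_k-n\|\le2\sqrt W+\frac{5K\sqrt\sigma}N.\tag{3.7}$$

*Step 2: averaging the certificates.* Let $(g_k,D_k)$ be the certificate that the induction hypothesis gives for the $k$-th call. Then

$$\bar g=\mathbb Eg_k,\qquad\bar D=\mathbb E\big[D_k+(K-1)r_{j-1}\langle g_k,w_k\rangle\big]$$

form a certificate at $(z,r_j)$. Put $\Delta=\bar D/r_{j-1}-K\langle\bar g,n\rangle$. By (3.3) at level $j-1$,

$$\Delta\ge\mathbb E\langle g_k,n_k-n\rangle+(K-1)\mathbb E\langle g_k,w_k-n\rangle-\delta-\frac{\mathbb E\sigma_k}{64}.$$

We have $\|g_k-n_k\|\le\eta$ and $\mathbb E\langle n_k,n_k-n\rangle=W/2$. With (3.4), (3.6) and (3.7), this yields

$$\Delta\ge\frac{3W}{16}-2K\eta\sqrt W-\delta-\frac{3\sigma+5\eta\sqrt\sigma}{2500}.$$

Now $2K\eta\sqrt W\le W/16+16K^2\eta^2$ and $5\eta\sqrt\sigma\le\sigma+7\eta^2$. Thus

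$$\Delta\ge\frac W8-2\delta-\frac\sigma{625}.\tag{3.8}$$

*Step 3: the directions $n_k$ hardly cancel.* The second inequality in (3.2) gives

$$\Delta\le K\big(\|\bar g\|-\langle\bar g,n\rangle\big).$$

Since $\|\bar g-m\|\le\eta$ and $\langle m,n\rangle=\|m\|$, we first get $\Delta\le2K\eta\le1/20$. With $\delta\le17/1600$ and $\sigma\le4$, inequality (3.8) gives $W\le1$, that is, $\|m\|\ge1/2$. Consequently,

$$\eta^2\ge\|\bar g-m\|^2\ge2\|m\|\big(\|\bar g\|-\langle\bar g,n\rangle\big)\ge\|\bar g\|-\langle\bar g,n\rangle.$$

So $\Delta\le K\eta^2$, and a second use of (3.8) gives

$$W\le280K^2\eta^2+\frac{8\sigma}{625}.\tag{3.9}$$

*Step 4: normalization.* Put $g=\bar g/\|m\|$ and $D=\bar D/\|m\|$. As $K\|m\|\ge2$, inequality (3.8) gives

$$\frac D{r_j}-\langle g,n\rangle=\frac\Delta{K\|m\|}\ge-\delta-\frac\sigma{64}.$$

Finally, $1/\|m\|\le1+W\le2$. By the induction hypothesis, (3.4) and (3.9),

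$$\begin{aligned}
\|g-n\|&\le\eta_{j-1}\Big(1+\frac W{16}+\frac\sigma{32N}\Big)(1+W)\le\eta_{j-1}\Big(1+\frac{9W}8+\frac\sigma{16N}\Big)\\
&\le\eta_{j-1}\Big(1+315K^2\eta^2+\frac\sigma{64}\Big)\le\eta_j\Big(1+\frac\sigma{64}\Big).
\end{aligned}$$

This proves (3.3). □

**Theorem 3.1** *Let Assumption 3.1 and (3.1) hold, and let $\theta\le1/(160K\sqrt J)$. Then Algorithm 3.1 stops at an $\varepsilon$-solution in $\mathbb B(x_0,2R)$ after at most $2(50K)^{2J}$ evaluations.*

*Consequently, for every $a>0$ there are $c_a\in(0,1)$ and $C_a>0$, depending only on $a$, such that $C_a\kappa^{2+a}$ evaluations suffice whenever*

$$\theta\le\frac{c_a}{\sqrt{\log\kappa}}.$$

*Proof* If $\mathcal D_J(x_0,w)$ returned a vector, Lemma 3.4 and the first inequality in (3.2) would give

$$2R\Big(1-\eta-\delta-\frac1{16}\Big)\le D\le(1+\eta)R.$$

This is false, because $\eta\le1/160$ and $\delta\le17/1600$. So one of the at most $N^J$ probes stops. Each probe uses at most two evaluations and is made within $2R-r_0$ of $x_0$. Lemma 3.2 now gives the first assertion.

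Given $a$, fix $K\ge4$ with $K^{a/2}\ge2500$, and take the least $J$ satisfying (3.1). Then $J=O(\log\kappa)$ and, by minimality, $K^J\le1280K^2\sqrt J\,\kappa$. Hence $2(50K)^{2J}\le2(K^J)^{2+a/2}\le C_a\kappa^{2+a}$. □

For larger angles we use a separation estimate.

**Lemma 3.5** *Put $\gamma=\cos(\theta+\arcsin\mu)$. Let $\rho>r$, $t=r/\rho$ and $b\in\mathbb B(x_0,\rho)$. Suppose that the probe at $z=(1-t)b+tx_0$ returns $n$. Then $y=z-rn$ lies in $\mathbb B(x_0,\rho)$, and there is $e\in E(y)$ such that, for all $q\in H$,*

$$\langle e,y-q\rangle\ge0\ \Longrightarrow\ \|b-q\|\ge r(\gamma-R/\rho).$$

*Proof* We have $\|y-x_0\|\le(1-t)\rho+r=\rho$. Take $e$ from Lemma 3.2 and $p\in S\cap\mathbb B(x_0,R)$. If $\langle e,y-q\rangle\ge0$, then Lemma 3.1 (a) gives

$$0\le\langle e,\ y-(1-t)q-tp\rangle\le-r\gamma+\|b-q\|+tR.\qquad\square$$

The next proof adapts the dyadic argument behind James's characterization of superreflexivity [13].

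**Theorem 3.2** *Under Assumption 3.1, with any $\theta<\pi/2$, an $\varepsilon$-solution can be found with at most $\exp\exp(C_\theta\kappa^2)$ evaluations, where $C_\theta$ depends only on $\theta$.*

*Proof* Take $\mu=\sin(\pi/4-\theta/2)$, so that $\gamma=\mu$. Put

$$r=\frac{\mu\varepsilon}{2L},\quad\rho=\frac{2R}\mu,\quad h=\frac{r\mu}4,\quad M=\Big\lceil\frac{\rho^2}{h^2}\Big\rceil=\Big\lceil\frac{256\kappa^2}{\mu^6}\Big\rceil,\quad T=2^{4M+1}.$$

We grow a tree of sequences, starting from $y_0=x_0$. A sequence $(y_0,\dots,y_k)$ with $k<T-1$ receives one extension for each average $b$ of $M$ of its terms. The new term $y_{k+1}$ is the point $y$ of Lemma 3.5. The tree needs at most $T^{MT+1}$ probes, which is within the stated bound. It remains to show that some probe stops.

Suppose that none does. We select a branch, together with points $q_k$ given by Lemma 3.1 (b) for $Q=\operatorname{conv}\{y_0,\dots,y_k\}$. For an index set $I$, write $q_I$ for the mean of the $q_i$ with $i\in I$.

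Each $k\le T-2$ is the last index of the left half $I^-$ of exactly one dyadic interval $I=I^-\cup I^+$ of $\{0,\dots,T-1\}$. The mean $q_{I^-}$ lies in $\operatorname{conv}\{y_0,\dots,y_k\}$. By Lemma 2.2 we can follow an extension with $\|b-q_{I^-}\|\le h$.

Let $e\in E(y_{k+1})$ be the vector from Lemma 3.5. Every $q_i$ with $i>k$ satisfies $\langle e,y_{k+1}-q_i\rangle\ge0$, and hence so does $q_{I^+}$. Therefore $\|b-q_{I^+}\|\ge2h$, and $\|q_{I^-}-q_{I^+}\|\ge h$. By the parallelogram law,

$$\tfrac12\|q_{I^-}-x_0\|^2+\tfrac12\|q_{I^+}-x_0\|^2\ge\|q_I-x_0\|^2+\tfrac14h^2.$$

Applying this at all $4M+1$ dyadic levels gives

$$\frac1T\sum_{i<T}\|q_i-x_0\|^2\ge\frac{(4M+1)h^2}4>\rho^2.$$

This is impossible, since every $q_i$ lies in $\mathbb B(x_0,\rho)$. □

**Corollary 3.1** *Let Assumption 3.1 (i) hold. In place of (ii) and (iii), let $B:C\to2^H$ be pseudomonotone with nonempty values, and let $VI(C,B)$ meet $\mathbb B(x_0,R)$. Suppose that, for $y\in C$, each element of $A(y)$ is within distance $\omega$ of an element of $B(y)$.*

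*(a) If $\omega\le c_a\varepsilon/(2\sqrt{\log\kappa})$, an $\varepsilon$-solution is found with $C_a\kappa^{2+a}$ evaluations.*

*(b) If $\omega<\varepsilon$, one is found with a number of evaluations depending only on $\kappa$ and $\omega/\varepsilon$.*

*Proof* The proofs of Theorems 3.1 and 3.2 use $S$ only through one point of $VI(C,B)\cap\mathbb B(x_0,R)$. They use (iii) only when $\|d\|>\varepsilon$. For such $d$, condition (iii) holds with $\theta=\arcsin(\omega/\varepsilon)\le2\omega/\varepsilon$, by (2.1). □

**Corollary 3.2** *Let Assumption 3.1 hold, and suppose that $\nu\operatorname{dist}(y,S)\le\operatorname{res}(y)$ on $C$ for a known $\nu\in(0,L]$. If $\theta\le c_a/\sqrt{\log(2L/\nu)}$, then restarts of Algorithm 3.1 produce points $x_k$ converging strongly to some $\bar x\in S$, with $\|x_k-\bar x\|\le2^{2-k}R$. Each restart uses at most $C_a(2L/\nu)^{2+a}$ evaluations.*

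*Proof* Obtain $x_{k+1}$ by starting from $x_k$ with $R_k=2^{-k}R$ and $\varepsilon_k=\nu R_k/2$. By Lemma 3.3, Theorem 3.1 and induction, $\operatorname{dist}(x_k,S)\le R_k$ and $\|x_{k+1}-x_k\|\le2R_k$. □

**Remark 3.2**

- The results extend to the error model of [6], where the inexact operator need not be continuous. There $C=H$, $B$ is single-valued and $L$-Lipschitz, and an evaluation gives any $u$ with $\|u-B(z)\|\le\sin\theta\,\|B(z)\|$. Let the probe stop at $z$ if $\|u\|\le\varepsilon$, and return $n=u/\|u\|$ otherwise. In the first case $\|B(z)\|\le\varepsilon/(1-\sin\theta)$. In the second, $\|B(z-rn)-B(z)\|\le\mu\|B(z)\|$, so the angle bound of Lemma 3.2 holds.
- For pseudomonotone operators, Corollary 3.2 therefore replaces the tolerance $\sqrt{\nu/L}$ of [6] by one of order $1/\sqrt{\log(2L/\nu)}$. It does not contain the result of [6], which needs no pseudomonotonicity and is faster within its own range of errors.
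- Unlike [1], we need $L$ and $R$. We use no weak continuity, and without an error bound we obtain small residuals only.

We turn to the upper level. Let $F$ be Lipschitz and $\beta$-strongly monotone. By Lemma 3.3, problem (1.2) has a unique solution $p^*$. A method that forms linear combinations of its starting points, operator values and projections stays in the closed subspace they generate. The next theorem describes the solutions available in an invariant subspace.

**Theorem 3.3** *Let Assumption 3.1 hold. Let $V$ be a closed subspace with $P_C(V)\subset V$, $F(V)\subset V$, and $A(x)\cap V\ne\emptyset$ for all $x\in V$. Then $S\cap V\ne\emptyset$ and*

$$\operatorname{dist}(x,S\cap V)\le\frac{\operatorname{dist}(x,S)}{\cos\theta}\qquad\forall\,x\in V.\tag{3.10}$$

*The solution $\bar p$ of the variational inequality for $F$ over $S\cap V$ satisfies*

$$\beta\|\bar p-p^*\|\le\sin\theta\,\|F(\bar p)\|.\tag{3.11}$$

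*Proof* For $x\in S\cap V$, inequality (3.10) is trivial. For $x\in V\setminus S$, put $x_0=x$ and $R=\operatorname{dist}(x,S)$, and let $\rho>R/\cos\theta$. Choose $\mu$ so small that $\gamma>R/\rho$. Take $q$ from Lemma 3.1 (b) for $Q=V\cap\mathbb B(x,\rho)$.

For small $\varepsilon$, make the probe of Lemma 3.5 with $b=q$, choosing $u\in V$. If it returned, then $y\in Q$, and the lemma would give $0\ge r(\gamma-R/\rho)>0$. So it stops, at an $\varepsilon$-solution within $2r$ of $q$. Letting $\varepsilon\to0$, we get $q\in S$ by Lemma 3.3. Letting $\rho\downarrow R/\cos\theta$ proves (3.10).

Put $f=F(\bar p)\in V$ and $\xi=\bar p-p^*$. For $s>0$ we have $P_{S\cap V}(\bar p-sf)=\bar p$. Hence (3.10) gives $s\|f\|\cos\theta\le\|\xi-sf\|$, that is,

$$2\langle f,\xi\rangle\le s^{-1}\|\xi\|^2+s\|f\|^2\sin^2\theta.$$

Taking the infimum over $s$ yields $\langle f,\xi\rangle\le\sin\theta\,\|f\|\|\xi\|$. On the other hand, $\langle f,\xi\rangle\ge\beta\|\xi\|^2+\langle F(p^*),\xi\rangle\ge\beta\|\xi\|^2$. This proves (3.11). □

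## 4 Examples

The examples below are analytic. We report no numerical experiments, and the constants in Algorithm 3.1 have not been tuned for computation.

**Example 4.1** Let $H=H_1\times\dots\times H_l$ and $C=C_1\times\dots\times C_l$. Let $B=(B_1,\dots,B_l)$ be single-valued, Lipschitz on $H$ and pseudomonotone on $C$, with $VI(C,B)\neq\emptyset$. For $0<t_-\le t_+$, put

$$A(x)=\{(t_1B_1(x),\dots,t_lB_l(x)):\ t_i\in[t_-,t_+]\}.$$

The cone $N_C(y)$ is a product of cones. So every $d\in A(y)+N_C(y)$ has the form $(t_ig_i)_i$ with $g\in B(y)+N_C(y)$, and conversely. Thus the solution sets agree, and

$$\Big\|\frac{2d}{t_++t_-}-g\Big\|\le\frac{t_+-t_-}{t_++t_-}\|g\|.$$

By (2.1), Assumption 3.1 holds with $\sin\theta=(t_+-t_-)/(t_++t_-)$.

For $B(x_1,x_2)=(x_2,-x_1)$ on $C=\mathbb R^2$, the only solution is $0$, and $\langle u,x\rangle=(t_1-t_2)x_1x_2$ for $u\in A(x)$. Hence $A$ violates the Minty inequality whenever $t_-<t_+$.

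The next construction shows that pseudomonotonicity of $B$ cannot be replaced by the Minty inequality.

**Proposition 4.1** *Let $H$ be infinite-dimensional, $C=H$, $x_0=0$ and $c_0=8(k_0+4)$, and suppose that $\kappa\ge c_0$. Consider a deterministic method that makes a bounded number of evaluations. Then there are single-valued $L$-Lipschitz operators $A,B$ and a point $p$ with $\|p\|=R$ such that:*

*(a) $p$ is the only zero of $A$ and of $B$, and $\langle B(x),x-p\rangle\ge0$ for all $x$;*

*(b) $\angle(A(x),B(x))\le c_0/\kappa$ for all $x\ne p$;*

*(c) the output of the method on $A$ is not an $\varepsilon$-solution.*

*Proof* After rescaling the variable and the values, we may assume that $L=k_0+4$ and $\varepsilon=1/2$. Then $R=\kappa/(2L)\ge4$.

Let $h$ be $P_{\mathbb B}$ followed by the retraction of Lemma 2.3. It is $k_0$-Lipschitz, $\|h(x)\|=1$, and $\langle h(x),x\rangle\ge-1$ for all $x$.

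Run the method on $h$, and let $X$ be the finite-dimensional span of its queries, the answers and the output. Choose a unit vector $f\perp X$ and put $H_0=f^\perp$. Let $U$ be a linear isometry of $H$ onto $H_0$ that fixes $X$ pointwise, and put $h_0=UhU^{-1}$.

Write $x=x'+tf$ with $x'\in H_0$. Put $s=1/(R-2)$, $\varphi(t)=P_{[0,1]}(t)$ and $\psi(t)=P_{[-1,1]}(t-R)$. Define

$$G(x)=(1-\varphi(t-1))\,h_0(x')+\varphi(t-1)\,P_{\mathbb B}(x'),$$

$$B(x)=G(x)+s\psi(t)f,\qquad A(x)=G(x)+s\varphi(t)\psi(t)f.$$

Both operators are $(k_0+4)$-Lipschitz, and they agree for $t\ge1$. For $t\le1$ we have $\|G(x)\|=1$, so their angle is at most $\arctan s\le2/R\le c_0/\kappa$. Their only zero is $p=Rf$.

For $t\ge2$, both terms of

$$\langle B(x),x-p\rangle=\langle G(x),x'\rangle+s\psi(t)(t-R)$$

are nonnegative. For $t\le2$ their sum is at least $-1+s(R-2)=0$. This proves (a) and (b).

Finally, $A=h$ at every query. So the method has the same output on $A$ as on $h$. That output lies in $H_0$, where $\|A(x)\|=1>\varepsilon$. □

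**Example 4.2** Let $C=H$, $F=I$ and $0<\theta<\pi/2$. Take orthonormal vectors $f_1,f_2$, put $c=f_1+\tan\theta\,f_2$, and define

$$B(x)=(\langle x,c\rangle-1)\,c,\qquad A(x)=(\langle x,c\rangle-1)\,f_1.$$

Assumption 3.1 holds, $S$ is the hyperplane $\langle x,c\rangle=1$, and $p^*=\cos^2\theta\;c$. The line $V=\mathbb Rf_1$ satisfies the hypotheses of Theorem 3.3, with $\bar p=f_1$. Since $\|p^*\|=\cos\theta$ and $\|\bar p-p^*\|=\sin\theta$, equality holds in (3.10) at $x=0$ and in (3.11).

The algorithm of [1], started in $V$, stays in $V$. Its iterates therefore remain at distance at least $\sin\theta\,\|p^*\|$ from $p^*$.

In infinite dimension, no deterministic method with a bounded number of evaluations can guarantee a smaller error. Run the method on $x\mapsto(\langle x,f_1\rangle-1)f_1$. Then choose $f_2$ orthogonal to $f_1$, to all queries and to the output. The run on $A$ is identical, while $\langle p^*,f_2\rangle=\sin\theta\,\|p^*\|$.

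## 5 Conclusions

Under Assumption 3.1, the lower-level problem tolerates an angle $c_a/\sqrt{\log\kappa}$ at a cost of $O(\kappa^{2+a})$ evaluations, and any angle below $\pi/2$ at a dimension-free cost. With the Minty inequality alone, deterministic methods cannot tolerate an angle $c_0/\kappa$. At the upper level, every positive angle can cause a bias, and within invariant subspaces (3.11) bounds it sharply.

We have not shown that the order $1/\sqrt{\log\kappa}$ or the exponent $2+a$ is optimal. In particular, we do not know whether a fixed angle admits a polynomial bound for general pseudomonotone $B$.
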